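\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bU}{\mathbf{U}}
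\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\ts}{\boldsymbol{\theta}^{\star}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\barw}{\overline{\mathbf{w}}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{Adam with model exponential moving average learns\\ single-index models at the computational threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stationarity guarantees do not say whether Adam or the model exponential moving average (EMA) changes what can be learned from a given data set. We prove that both do, for Gaussian single-index models in dimension $d$. Take any such model with bounded labels and generative exponent $k\ge3$, and any $\delta>0$. A constant number of multi-epoch runs of Adam with weight decay and model EMA, applied to one normalized piecewise linear neuron, recover the hidden direction from $O(d^{k/2+\delta})$ samples. The exponent $k/2$ matches the lower bounds for statistical query and low-degree algorithms. No noise is injected into the updates, and no nonlinear preprocessing of the labels is used. For odd $k$, one run on $d^{(k+1)/2+\delta}$ samples suffices. Every iterate of this run is asymptotically orthogonal to the hidden direction, and there are models on which the EMA fails when Adam is replaced by momentum SGD. The proof shows that the model EMA turns multi-epoch training into bagging.
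\end{abstract}

\section{Introduction}\label{sec:intro}

A model is often trained by passing many times over a fixed data set, which produces weights $\bw_1,\dots,\bw_T\in\R^d$. In each step, {\bf Adam} \citep{kingma} divides a running average of the gradients, coordinate by coordinate, by the root of a running average of their squares. In place of the last iterate, practitioners frequently keep the {\bf model exponential moving average} (EMA),
\begin{equation}\label{eq:ema}
\barw=\frac{1-\beta}{1-\beta^T}\sum_{t=1}^T\beta^{T-t}\bw_t .
\end{equation}

\citet{ahn} proved that a clipped Adam with model EMA finds approximate stationary points of nonconvex functions at the optimal rate. Momentum SGD has the same dependence on the accuracy \citep{zhang}. Moreover, such guarantees say little when the difficulty is a large flat region, since a random point is then already nearly stationary. We ask whether Adam and the model EMA can solve a nonconvex problem \emph{globally} with as little data as any efficient method.

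We answer this for the Gaussian single-index model, a standard test problem for feature learning. The label depends on the input only through its projection on a hidden direction $\ts$. The difficulty is governed by an integer $k$, the generative exponent, and about $d^{k/2}$ samples are believed to be necessary for efficient algorithms \citep{damian24}.

\begin{theorem}[Informal]
For every $k\ge3$, Adam with model EMA, restarted a constant number of times, finds $\ts$ from $O(d^{k/2+\delta})$ samples (Section~\ref{sec:restart}). For odd $k$, one run on $d^{(k+1)/2+\delta}$ samples finds $\ts$. This run fails without the EMA, and on some models it fails without Adam's denominator (Section~\ref{sec:single}).
\end{theorem}

Known algorithms that reach $d^{k/2}$ have two purpose-built parts: they transform the labels, and they average over many directions in weight space. We show that Adam supplies the first part and the EMA supplies the second. Our main tool is an \emph{EMA-to-bagging conversion} (Lemma~\ref{lem:bag}). It identifies the EMA of a long multi-epoch run with the average of very short single-pass runs over all ordered subsets of the data. We then compute the variance and the mean of this average.

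\subsection{Related work}\label{sec:related}

The analysis of \citet{ahn} uses the online-to-nonconvex conversion of \citet{cutkosky}. Later papers treat other parameter choices and remove the clipping \citep{xie,liu}. \citet{kornowski} shows that the rate is optimal for zero-respecting methods even with exact gradients. These results concern stationarity. The classical theory of iterate averaging \citep{polyak} concerns iterates that are already near a minimizer. In our runs from zero, the iterates never get near one.

For single-index models, online SGD needs about $d^{k-1}$ samples, where $k\ge3$ is now the information exponent \citep{benarous}. \citet{damian23} reduce this to $d^{k/2}$ by smoothing the loss explicitly, following related ideas for tensor PCA \citep{anandkumar,biroli}. The scale of our restarts is taken from their smoothing radius. \citet{damian24} introduce the generative exponent, prove the lower bounds mentioned above, and match them with a partial trace estimator applied to transformed labels. \citet{chen} match them up to logarithms with a gradient method that includes label transformations and explicit weight perturbations. Thus the exponent $k/2$ is known to be attainable. Our contribution is that Adam and the EMA attain it. Reusing batches also transforms labels implicitly, which has been exploited mainly for generative exponent at most two \citep{dandi,lee,arnaboldi}. See \citet{kovacevic} for another benefit of data reuse.

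The closest work is \citet{wei}. They show that the time average of Langevin dynamics emulates smoothing and leads to $d^{k/2}$ samples for the \emph{information} exponent. The idea that averaging uninformative iterates can replace smoothing is theirs. They conjecture that minibatch SGD does the same without added noise. We prove a version of this conjecture, for our activation and normalization and up to a factor $d^\delta$. We also show that Adam replaces the information exponent by the generative exponent, which can be finite when the former is infinite.

Bagging is due to \citet{breiman}, and its damping of high-order fluctuations is classical \citep{hoeffding,friedman}. Our proof that a run forgets its past couples all initial states at once, in the manner of \citet{propp}.

\section{Setting for nonconvex feature learning}\label{sec:setting}

We write $\norm{\cdot}$ for the Euclidean norm, $\bx[j]$ for the $j$-th coordinate, and $\one$ for the all-ones vector. Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials.

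\begin{assumption}\label{as:data}
The samples $(\bx,y)$ are i.i.d., with $\bx\sim N(0,I_d)$ and $y\in[1,2]$. For an unknown unit vector $\ts$, the label $y$ is independent of $\bx$ given $z=\inp{\ts}{\bx}$. The law of $(z,y)$ does not depend on $d$.
\end{assumption}

\begin{definition}[\citealp{benarous,damian24}]
Let $\zeta_b(y)=\E[h_b(z)\mid y]$. The {\bf generative exponent} is the least $b\ge1$ with $\zeta_b\ne0$ in $L^2$. The {\bf information exponent} is the least $b\ge1$ with $\E[y\zeta_b(y)]\ne0$.
\end{definition}

The generative exponent is never larger than the information exponent. An affine map puts any bounded label in $[1,2]$ and changes neither exponent.

We train one neuron with the correlation loss $-y\,\sigma(\inp{\bt}{\bx})$ over unit vectors $\bt$. The activation $\sigma$ is piecewise linear, and its derivative $s=\sigma'$ is given by the next lemma. Put $\hat s_b=\E[s(u)h_b(u)]$ for $u\sim N(0,1)$.

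\begin{lemma}\label{lem:act}
For each $k\ge3$ there is a function $s:\R\to\{\pm1\}$ with finitely many jumps, none at $0$, such that $\hat s_0=\dots=\hat s_{k-2}=0$ and $\hat s_{k-1}\ne0$.
\end{lemma}

See Appendix~\ref{app:prelim} for a proof. For $k=3$ one can take $s(u)=\operatorname{sign}(|u|-u_0)$, where $u_0$ is the median of $|N(0,1)|$. The activation depends on the model only through $k$.

\begin{algorithm}[h]
\caption{Multi-epoch Adam with weight decay and model EMA}\label{alg:adam}
\begin{algorithmic}
\STATE {\bf Input:} $n$ samples and an anchor $\ba\in\R^d$ (by default $\ba=0$). Set $\bw_0=\bmm_0=\bv_0=0$.
\FOR{$t=1,\dots,T$}
\STATE $\bt_{t-1}\gets(\ba+\bw_{t-1})/\norm{\ba+\bw_{t-1}}$, with $0/0=0$
\STATE Draw $(\bx,y)$ uniformly from the $n$ samples, and set $\bg_t\gets-y\,s(\inp{\bt_{t-1}}{\bx})\,\bx$
\STATE $\bmm_t\gets\beta_1\bmm_{t-1}+(1-\beta_1)\bg_t$ \ and \ $\bv_t\gets\beta_2\bv_{t-1}+(1-\beta_2)\bg_t^2$
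\STATE $\bw_t\gets(1-\gamma)\bw_{t-1}-\eta\,\bmm_t/\sqrt{\bv_t+\eps}$ \quad (coordinate-wise)
\ENDFOR
\STATE {\bf Output:} the model EMA $\barw$ from \eqref{eq:ema}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:adam} uses decoupled weight decay \citep{loshchilov}. It handles the constraint lazily, by evaluating the gradient at the normalized weights. It has no clipping, random scaling or bias correction. By \emph{momentum SGD} we mean the same algorithm with $\sqrt{\bv_t+\eps}$ replaced by $1$.

Throughout, $\eta>0$, $\gamma\in(0,1)$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\eps\in(0,1]$ are fixed as $d\to\infty$. We take $T=d^{k+1}$ and $\beta=1-1/T$. The positive results use the following condition.

\begin{assumption}\label{as:k}
We have $3\le k<\infty$, and one of the following holds.
\begin{itemize}
\item The optimizer is Adam, $k$ is the generative exponent, and $\beta_2\ge\beta^\star$. The threshold $\beta^\star<1$ is given by Lemma~\ref{lem:sign} and depends only on the law of $(z,y)$.
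\item The optimizer is momentum SGD, and $k$ is the information exponent.
\end{itemize}
\end{assumption}

\paragraph{Conventions.} Constants $c,C>0$ do not depend on $d$. A quantity is \emph{negligible} if it is smaller than every power of $1/d$. We write $X\prec Y$, or $X=\Op(Y)$, if for all $\nu,K>0$ and all large $d$,
\[
\P(|X|>d^\nu Y)\le\exp(-\log^Kd),
\]
uniformly in the suppressed parameters. For deterministic $X$ this means $|X|\le d^{o(1)}Y$. Such bounds survive a union over $\exp(\operatorname{polylog}d)$ cases. They pass to expectations and conditional expectations for variables with polynomially bounded moments, when $Y\ge d^{-C}$. A vector $\bb$ is \emph{flat} if $\norm{\bb}_\infty\prec d^{-1/2}$.

Whenever we analyze one run of Algorithm~\ref{alg:adam}, we assume
\begin{equation}\label{eq:standing}
\norm{\ts}_\infty\le\frac{\log d}{\sqrt d},\qquad \ba=a_0\one\ \text{ with }\ 0\le a_0\le d^{-1/4},\qquad d^{k/2}\le n\le d^{k+1}.
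\end{equation}
The first condition holds with probability $1-o(1)$ after a random rotation of the inputs. We set
\[
\kappa=d^{-(k-1)/2},\qquad A=\inp{\ba}{\ts},\qquad B=1+|A|,
\]
and let $\Pi$ be the orthogonal projection onto $\one^\perp$.

\section{EMA-to-bagging conversion: averaging over subsets of the data}\label{sec:bag}

Let $\ell=\lceil\log^2d\rceil$ and $L=4\ell^2$. Given samples $Z_1,\dots,Z_L$, the \emph{short run} performs $L$ steps of Algorithm~\ref{alg:adam} and uses $Z_t$ in step $t$. For convenience, it replaces $\bt_0$ by a fixed flat unit vector orthogonal to $\ts$ and $\one$. (Normalize an extreme point of the corresponding section of $[-1,1]^d$.) The short run is used only in the analysis.

\begin{definition}[Bagged estimator]
Let $\bW(Z_1,\dots,Z_L)$ be the final weight $\bw_L$ of the short run. Let $\bU$ be the average of $\bW$ over all ordered $L$-tuples of distinct samples from the data set. Let $\bM=\E\bU=\E\bW$.
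\end{definition}

\begin{lemma}[{\bf EMA-to-bagging conversion}]\label{lem:bag}
Under Assumption~\ref{as:data}, both optimizers satisfy
\[
\E\norm{\barw-\bU}\prec\sqrt d\,\big(n^{-1}+T^{-1/2}\big),\qquad \E|\inp{\bb}{\barw-\bU}|\prec n^{-1}+T^{-1/2}
\]
for every deterministic flat $\bb$.
\end{lemma}

After many epochs, the state of the optimizer depends on every sample, so it cannot be treated as independent of the next ones. We show instead that a typical list of $L$ samples sends \emph{all} states to nearly the same weight vector. See Appendix~\ref{app:bag}.

A short run has norm of order $\sqrt d$, and an ordinary sample mean of such vectors would have variance $d/n$. The bagged estimator does much better.

\begin{lemma}[Variance bound]\label{lem:var}
Under Assumption~\ref{as:data}, both optimizers satisfy $\E\norm{\bU-\bM}^2\prec\kappa B^{k-1}d/n$.
\end{lemma}

The extra factor $\kappa$ comes from cancellation. Each sample is visited at many nearly orthogonal weights, and the signs $s(\inp{\bt}{\bx})$ nearly average to zero. See Appendix~\ref{app:var}. It remains to find the mean $\bM$.

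\section{Adam's denominator transforms the labels}\label{sec:mean}

The gradient is linear in $y$, so its mean involves only the correlations $\E[y\zeta_b(y)]$. In Adam, a sample also enters the denominator. Its contribution to a coordinate with input value $\xi$ is, up to sign, a positive combination of terms $y\xi/\sqrt{Q+\alpha y^2\xi^2}$, where $Q$ comes from the other samples and $\alpha\le1-\beta_2$. Expanding in $\alpha$ produces every odd power of $y$. One of these powers must correlate with $\zeta_k$, and this puts a multiple of $\ts$ into the mean.

\begin{lemma}[{\bf Mean of the bagged estimator}]\label{lem:mean}
Under Assumptions~\ref{as:data} and~\ref{as:k}, we have $\bM=\kappa(S\ts+\bN+\bE)$ for a scalar $S$ and vectors $\bN,\bE$ with
\begin{gather*}
|S|\ge c|A|B^{k-2},\qquad \norm{\bE}\prec B^{k+1}/\sqrt d,\\
\norm{\bN}\prec1+\norm{\ba},\qquad\norm{\Pi\bN}\prec1,\qquad|\inp{\Pi\ts}{\bN}|\prec B/\sqrt d.
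\end{gather*}
If $k$ is odd and $\ba=0$, then $|S|\ge c$ and $\norm{\bN}\prec d^{-1/2}$.
\end{lemma}

The proof is in Appendix~\ref{app:mean}. The vector $\bN$ is a bias of the coordinate-wise denominator, and its main part points along the anchor.

\section{A single run finds the hidden direction}\label{sec:single}

We first combine the three lemmas for odd $k$, where no anchor is needed.

\begin{theorem}\label{thm:single}
Suppose that Assumptions~\ref{as:data} and~\ref{as:k} hold with $k$ odd, and that $\norm{\ts}_\infty\le d^{-1/2}\log d$. Fix $\delta\in(0,1/4]$, and run Algorithm~\ref{alg:adam} with $\ba=0$ and $n=\lceil d^{(k+1)/2+\delta}\rceil$. For every fixed $\nu>0$, with probability $1-o(1)$,
\[
\frac{|\inp{\barw}{\ts}|}{\norm{\barw}}=1-o(1),\qquad\text{whereas}\qquad\max_{1\le t\le T}\frac{|\inp{\bw_t}{\ts}|}{\norm{\bw_t}}\le d^{-1/2+\nu}.
\]
\end{theorem}

See Appendix~\ref{app:single} for a proof.

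\subsection{The role of the model EMA}
A random direction has correlation of order $d^{-1/2}$ with $\ts$. By Theorem~\ref{thm:single}, no iterate does substantially better. Hence no rule for stopping this run or selecting a checkpoint can succeed, even with knowledge of $\ts$. The EMA of the same iterates is asymptotically parallel to $\ts$.

\subsection{The role of Adam}
Let $\tilde s$ be given by Lemma~\ref{lem:act} for $k+1$. Define labels in $\{1,\frac32,2\}$ by
\[
\P(y=1\mid z)=\P(y=2\mid z)=\tfrac14\big(1+\tilde s(z)\big).
\]
This model has generative exponent $k$, so Theorem~\ref{thm:single} applies to Adam. It also has $\E[y\mid z]=\frac32$, so the next result applies to momentum SGD.

\begin{proposition}\label{prop:sgd}
Suppose that Assumption~\ref{as:data} holds and that $\E[y\mid z]$ is constant. Take any odd $k\ge3$, and take $\ts,\ba,n$ as in Theorem~\ref{thm:single}. Then the model EMA of momentum SGD satisfies $\inp{\barw}{\ts}/\norm{\barw}\to0$ in probability.
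\end{proposition}

The proof is in Appendix~\ref{app:sgd}. This advantage of Adam does not come from differences in scale between coordinates, since the inputs are isotropic.

\section{The optimal sample exponent via restarts}\label{sec:restart}

For even $k$, the directions $\ts$ and $-\ts$ may generate the same data. The mean of a run with $\ba=0$ then cannot align with either. An anchor breaks this symmetry. Restarting with the previous EMA as the anchor also saves the remaining factor $\sqrt d$.

\begin{algorithm}[h]
\caption{Restarting from the model EMA}\label{alg:restart}
\begin{algorithmic}
\STATE {\bf Input:} $\delta\in(0,1/4]$. Set $n=\lceil d^{k/2+\delta}\rceil$ and $\ba=d^{-1/4-\delta/4}\one$. Draw a uniform unit vector $\bu$.
\FOR{at most $\lceil21/\delta\rceil$ rounds}
\STATE Draw an orthogonal matrix $O$ uniformly among those with $O\bu=\one/\sqrt d$
\STATE Run Algorithm~\ref{alg:adam} with anchor $\ba$ on $n$ new samples $(O\bx,y)$, and obtain $\barw$
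\STATE {\bf if} $\norm{\barw}\ge\kappa\,d^{1/2-3\delta/4}$ {\bf then return} $\widehat{\bt}=O^\top\barw/\norm{\barw}$
\STATE $\bu\gets O^\top\Pi\barw/\norm{\Pi\barw}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:data} and~\ref{as:k} hold, and fix $\delta\in(0,1/4]$. For every unit vector $\ts$, with probability $1-o(1)$, Algorithm~\ref{alg:restart} returns $\widehat{\bt}$ with $|\inp{\widehat{\bt}}{\ts}|=1-o(1)$. It uses $O(d^{k/2+\delta})$ samples and $O(d^{k+1})$ optimizer steps.
\end{theorem}

See Appendix~\ref{app:main} for a proof.

\subsection{Optimality}
\citet{damian24} show that efficient statistical query algorithms and low-degree polynomials need about $d^{k/2}$ samples when the generative exponent is $k$. For Adam, Theorem~\ref{thm:main} matches this up to $d^\delta$ on every model in Assumption~\ref{as:data} with $3\le k<\infty$. For momentum SGD, it matches the exponent of explicit smoothing \citep{damian23} and of averaged Langevin dynamics \citep{wei}.

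\section{Discussion}\label{sec:discussion}

Each component of the optimizer has a separate job in the proof.
\begin{itemize}
\item {\bf Weight decay} gives the run a short memory, so each iterate is essentially a function of a small random subset of the data.
\item {\bf The model EMA} averages over these subsets. This removes most of the sampling error and exposes a signal too small to see in any iterate.
\item {\bf The adaptive learning rate} depends on the current sample. Convergence proofs usually treat the resulting bias as an error. Here it reveals dependence between input and label that the mean gradient misses.
\end{itemize}

The results have limitations. We use one neuron, the correlation loss, lazy normalization, and an activation designed from $k$. The fact that its slopes are $\pm1$ is essential to our analysis of Adam. The runs are long, so the method saves data at the expense of computation. The two negative results concern hyperparameters fixed in $d$, and they do not rule out all learning rate schedules. Finally, optimality refers to the two classes of algorithms named above.

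It would be interesting to extend the conversion to wide networks, and to find out whether interactions between neurons can replace the restarts.

\appendix

\section{Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:act}]
Given $N$ integrable functions on an interval, there is a $\pm1$-valued function with at most $N$ jumps that is orthogonal to all of them \citep{hobby}. Apply this to $u^ie^{-u^2/2}$ on $(0,\infty)$ for $0\le i\le k-2$, and on $(-\infty,0)$ for $0\le i\le k-1$. Negate the second piece if necessary to avoid a jump at $0$. The polynomial with simple roots at the jumps of the first piece is not orthogonal to that piece, so its degree is exactly $k-1$. Hence $\hat s_{k-1}\ne0$.
\end{proof}

\paragraph{An explicit form of the iterates.}
For $\xi\in\R^L$ and labels $y_1,\dots,y_L$, define
\begin{gather*}
V_r(\xi)=(1-\beta_2)\sum_{\tau\le r}\beta_2^{r-\tau}y_\tau^2\xi_\tau^2,\\
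F_{t,\tau}(\xi)=\eta(1-\beta_1)\,y_\tau\xi_\tau\sum_{r=\tau}^t\frac{(1-\gamma)^{t-r}\beta_1^{r-\tau}}{\sqrt{\eps+V_r(\xi)}},\qquad F_t=\sum_{\tau\le t}F_{t,\tau}.
\end{gather*}
For momentum SGD, replace the denominators by $1$. Fix $\rho<1$ larger than $1-\gamma$, $\beta_1$ and $\beta_2$. The function $F_{t,\tau}$ is odd and $C\rho^{t-\tau}$-Lipschitz in $\xi_\tau$, and it is even in every other variable.

Consider a run from the zero state on samples $(\bx_\tau,y_\tau)_{\tau\le L}$. Write $s_\tau=s(\inp{\bt_{\tau-1}}{\bx_\tau})$ and $\tx_\tau=s_\tau\bx_\tau$. Let $\bx[j]=(\bx_1[j],\dots,\bx_L[j])$, and define $\tx[j]$ likewise. Since $s_\tau^2=1$, the vector $\bv_t$ does not depend on the signs. Therefore
\begin{equation}\label{eq:explicit}
\bw_t[j]=\sum_{\tau\le t}s_\tau F_{t,\tau}(\bx[j])=F_t(\tx[j]).
\end{equation}
Suppose instead that the run starts from a state $(\bw,\bmm,\bv)$ with entries at most $d^3$ in absolute value and $\bv\ge0$, and that all input entries are at most $d$ in absolute value. Then \eqref{eq:explicit} holds, with the signs of that run, up to an error $\rho^td^C$. This is because $v\mapsto(\eps+v)^{-1/2}$ is bounded and Lipschitz.

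We write $\E_\xi$ for the expectation over $\xi\sim N(0,I_L)$ with the labels fixed. Since $\E_\xi V_r\le4$, Cauchy--Schwarz gives $\E_\xi F_{t,\tau}^2\ge c(1-\gamma)^{2(t-\tau)}$. By parity,
\[
R_t^2:=\E_\xi F_t^2=\sum_{\tau\le t}\E_\xi F_{t,\tau}^2\in[c,C].
\]

\paragraph{Concentration.}
A function $H(\xi)$, which may depend on the labels, is \emph{tame} if it is smooth and its derivatives of each fixed order, including order zero, are bounded by $(L+\norm{\xi})^C$. The functions $F_{t,\tau}$ and $F_t$ are tame. Let $\circ$ denote the entrywise product.

\begin{lemma}\label{lem:conc}
Let $H$ be tame, let $\bb$ be deterministic, and let the $L$ samples be i.i.d. Simultaneously for all $\omega\in\{\pm1\}^L$,
\[
\sum_j\bb[j]H(\omega\circ\bx[j])=\inp{\bb}{\one}\,\E_\xi H(\omega\circ\xi)+\Op\big(\sqrt d\norm{\bb}_\infty\big).
\]
The same holds for standard Gaussian inputs that are independent of the labels. It also holds for a list with repeated samples, if the corresponding entries of $\xi$ are identified.
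\end{lemma}
\begin{proof}
For inputs independent of the labels, the summands are independent given the labels. Truncate the Gaussians at a small power of $d$ and apply Hoeffding's inequality. In general, replace the $\ts$-component of each input by an independent Gaussian. This makes the inputs independent of the labels and moves each entry by $\Op(d^{-1/2})$. Finally, take a union bound over $\omega$.
\end{proof}

For the short run on i.i.d.\ samples, put $\mu_t=\inp{\ts}{\bt_t}$. Since $F_t$ is odd, Lemma~\ref{lem:conc} gives, for $1\le t\le L$ and deterministic flat $\bb$,
\begin{equation}\label{eq:basic}
\norm{\ba+\bw_t}^2=dR_t^2+\Op(\sqrt d),\qquad\inp{\bb}{\bw_t}\prec1,\qquad\norm{\bt_t}_\infty\prec\frac1{\sqrt d},\qquad\mu_t\prec\frac B{\sqrt d}.
\end{equation}
The last two bounds also hold at $t=0$.

\section{Proof of the EMA-to-bagging conversion (Lemma~\ref{lem:bag})}\label{app:bag}

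\begin{lemma}[Synchronization]\label{lem:sync}
Draw $L$ i.i.d.\ samples. Consider the short run together with all runs on these samples that start from states with entries bounded by $d^3$. Except with negligible probability, all these runs use the same sign in every step $t>L/2$. In that case their final weights are within a negligible distance of $\bW$.
\end{lemma}
\begin{proof}
Define $\bff_{t,\tau}[j]=F_{t,\tau}(\bx[j])$. Call time $t$ \emph{good} if $\norm{\bx_\tau}\le2\sqrt d$ for all $\tau\le t$, and $\|\ba+\sum_\tau\omega_\tau\bff_{t,\tau}\|\ge c\sqrt d$ for all sign vectors $\omega$. This depends only on the first $t$ samples. By Lemma~\ref{lem:conc}, all times are good except with negligible probability. At a good time, $\norm{\bff_{t,\tau}}\le C\rho^{t-\tau}\sqrt d$.

Call a step \emph{unanimous} if all runs use the same sign in it. Condition on the first $t\ge\ell$ samples, and suppose that $t$ is good. Every run satisfies \eqref{eq:explicit} up to a negligible error, and the next input $\bx$ is standard Gaussian. We give two estimates for the next step.

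\emph{(a) It is unanimous with probability at least a constant $p_0>0$.}
Centered jointly Gaussian variables satisfy $\P(|Y_i|\le r_i\ \forall i)\ge\prod_i\P(|Y_i|\le r_i)$ \citep{sidak}. Hence, for each constant $r>0$, the event
\[
|\inp{\ba}{\bx}|\le r\sqrt d,\qquad|\inp{\bff_{t,\tau}}{\bx}|\le r\rho^{(t-\tau)/2}\sqrt d\quad\text{for all }\tau\le t
\]
has probability bounded below by a positive constant. On this event, if also $\norm{\bx}\le2\sqrt d$, every run has $|\inp{\bt_t}{\bx}|\le Cr$. Choose $r$ so that $s$ is constant on $[-Cr,Cr]$.

\emph{(b) If the last $i$ steps were unanimous, it fails to be unanimous with probability at most $C\rho^{i/2}$ plus a negligible term.}
Let $u\sim N(0,1)$ be the value of $\inp{\bt_t}{\bx}$ in the short run. Its value in any other run differs from $u$ by at most
\[
\Gamma=\frac C{\sqrt d}\sum_{\tau\le t-i}|\inp{\bff_{t,\tau}}{\bx}|+C\rho^i|u|+(\text{negligible})\cdot\norm{\bx}.
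\]
The middle term accounts for the normalization. Disagreement requires $u$ to lie within $\Gamma$ of a jump of $s$. This has probability at most $Cr+\E\Gamma/r$ for every $r>0$. Take $r=\sqrt{\E\Gamma}$.

By (a) and (b), any block of $\ell$ steps after time $\ell$ is entirely unanimous, or meets a time that is not good, with conditional probability at least a constant $p_1>0$. Here we use $\prod_{i\ge0}\max\{p_0,1-C\rho^{i/2}\}>0$. Thus one of the first $\ell$ such blocks is entirely unanimous, except with probability $(1-p_1)^\ell$ plus a negligible term. These blocks end before time $L/2$. By (b) with $i\ge\ell$, all later steps are unanimous except with negligible probability. The last claim follows from \eqref{eq:explicit}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bag}]
For $t\ge L$, let $\bW_t$ be the output of the short run on the samples drawn in steps $t-L+1,\dots,t$. Except with negligible probability, all input entries are bounded by $d$, so all states of Algorithm~\ref{alg:adam} have entries bounded by $d^3$. The $L$ indices are distinct with probability at least $1-L^2/n$, and given distinct indices the samples are i.i.d. Lemma~\ref{lem:sync} covers all initial states at once, including those that depend on the data. Hence $\norm{\bw_t-\bW_t}$ is negligible outside an event of probability $O(L^2/n)$.

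On that event we use the bounds
\begin{equation}\label{eq:uniform}
\norm{\bw_t}+\norm{\bW_t}\prec\sqrt d,\qquad|\inp{\bb}{\bw_t}|+|\inp{\bb}{\bW_t}|\prec1.
\end{equation}
They follow from \eqref{eq:explicit} and Lemma~\ref{lem:conc}, with a union bound over the $n^L$ lists of indices. They therefore hold simultaneously for all choices of the indices, and the bounds on $\bw_t$ hold for all $t\ge1$.

Given the data, $\bW_t$ and $\bW_{t'}$ are independent when $|t-t'|\ge L$. Their common mean is the average of $\bW$ over all lists of indices. It differs from $\bU$ only through a fraction at most $L^2/n$ of the lists. Each weight in \eqref{eq:ema} is at most $2/T$. Thus the weighted sum of the $\inp{\bb}{\bW_t}$ has conditional variance $\Op(1/T)$, and the first $L$ steps have total weight at most $2L/T$. Together with \eqref{eq:uniform}, this proves the second bound. The first is proved in the same way.
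\end{proof}

\section{Proof of the variance bound (Lemma~\ref{lem:var})}\label{app:var}

The estimator $\bU$ is a U-statistic whose kernel is the symmetrization of $\bW$. In the Hoeffding decomposition, the variance of the degree-$i$ part of $\bU$ is $\binom Li/\binom ni\le(L/n)^i$ times that of the degree-$i$ part of the kernel \citep{hoeffding}. Therefore, for every deterministic $\bb$,
\begin{equation}\label{eq:hoeffding}
\bU=\bM+\frac1n\sum_{i=1}^n\psi(Z_i)+\mathbf R,\qquad\E\inp{\bb}{\mathbf R}^2\le\frac{L^2}{n^2}\,\E\inp{\bb}{\bW}^2,
\end{equation}
where $\psi(Z)=\sum_{\tau\le L}(\E[\bW\mid Z_\tau=Z]-\bM)$. Since $\bW[j]\prec1$ and $n^{-1}\le\kappa$, it suffices to show that each $\E[\bW[j]\mid Z_\tau]$ has second moment $\Op(\kappa B^{k-1})$.

Let $\mathcal V$ be a subspace containing $\ts$, with orthogonal projection $P_{\mathcal V}$, and let $Y$ be a function of $(y,P_{\mathcal V}\bx)$. For a unit vector $\bt$,
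\begin{equation}\label{eq:cancel}
|\E[s(\inp{\bt}{\bx})Y]|\le\norm{P_{\mathcal V}\bt}^{k-1}(\E Y^2)^{1/2}.
\end{equation}
Indeed, the conditional expectation of $s(\inp{\bt}{\bx})$ given $(y,P_{\mathcal V}\bx)$ has second moment $\sum_b\hat s_b^2\norm{P_{\mathcal V}\bt}^{2b}$, and only $b\ge k-1$ contribute.

Write $\bW[j]=\sum_rs_rF_{L,r}(\bx[j])$. For $r\ne\tau$, first integrate the $r$-th term over $Z_r$, with all other samples fixed. By \eqref{eq:basic} and \eqref{eq:cancel} with $\mathcal V=\operatorname{span}(\ts,\be_j)$, the result is $\Op(\kappa B^{k-1})$. Its square obeys the same bound, since $\kappa B^{k-1}\le1$.

For $r=\tau$, express the square of the conditional expectation using two independent copies of the other samples. The second moment equals
\[
\E\big[s(\inp{\bt}{\bx_\tau})\,s(\inp{\bt'}{\bx_\tau})\,ff'\big].
\]
Here $\bt,\bt'$ are the two copies of $\bt_{\tau-1}$. Given the other samples, $f$ and $f'$ are functions of $(y_\tau,\bx_\tau[j])$ bounded by $C|\bx_\tau[j]|$. Applying \eqref{eq:basic} conditionally on $\bt'$, and using $\norm{\ba}^2\le\sqrt d$, gives $\inp{\bt}{\bt'}\prec d^{-1/2}$ for $\tau\ge2$. The vectors $\ts,\bt',\be_j$ are nearly orthonormal, so the projection of $\bt$ on their span has norm $\Op(B/\sqrt d)$. Now \eqref{eq:cancel} gives the required bound. For $\tau=1$ the term is negligible, since $F_{L,1}$ is. \qed

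\section{Proof of the formula for the mean (Lemma~\ref{lem:mean})}\label{app:mean}

Let $k_o$ be the odd element of $\{k-1,k\}$.

\subsection{The contribution of one sample}

\begin{lemma}\label{lem:one}
Let $\bt$ be a flat unit vector with $\mu=\inp{\bt}{\ts}\prec B/\sqrt d$. Let $f(y,\xi)$ be odd and $C$-Lipschitz in $\xi\in\R$, with $\E_y[\zeta_b(y)f(y,\xi)]=0$ for $1\le b<k$. Then one sample $(\bx,y)$ satisfies
\[
\E[s(\inp{\bt}{\bx})f(y,\bx[j])]=\hat s_{k_o}f^{0}\,\bt[j]^{k_o}+\sqrt k\,\hat s_{k-1}f^{\zeta}\mu^{k-1}\ts[j]+\Op(\kappa B^{k+1}/d).
\]
Here $f^0=\E[h_{k_o}(\xi)f(y,\xi)]$ and $f^\zeta=\E[\zeta_k(y)\xi f(y,\xi)]$, with $\xi\sim N(0,1)$ independent of $y$.
\end{lemma}
\begin{proof}
Let $\bt,\be'$ be the orthonormal basis of $\mathcal V=\operatorname{span}(\bt,\be_j)$ given by Gram--Schmidt. Put $u=\inp{\bt}{\bx}$ and $\xi=\inp{\be'}{\bx}$. We have $P_{\mathcal V}\ts=\mu\bt+\mu'\be'$ with $\mu'=\ts[j]+\Op(B/d)$. Its norm $r$ is $\Op(B/\sqrt d)$.

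The variable $(\mu u+\mu'\xi)/r$ is standard Gaussian and has correlation $r$ with $z$. The orthogonal coordinate in $\mathcal V$ is independent of it and of $y$. Hence $(y,u,\xi)$ has density
\[
\sum_{b\ge0}r^b\zeta_b(y)\,h_b\Big(\frac{\mu u+\mu'\xi}r\Big)
\]
with respect to the product of its marginals. (The density is $1$ if $r=0$.) Since $\E\zeta_b^2\le1$, the terms $b>k$ contribute $O(r^{k+1})$ to the expectation. The terms $1\le b<k$ contribute zero by hypothesis.

The term $b=0$ contributes $\sum_i\hat s_i\,\E[h_i(\xi)f(y,\xi)]\,\bt[j]^i$. Only odd $i\ge k-1$ appear, so this equals $\hat s_{k_o}f^0\bt[j]^{k_o}+\Op(\kappa/d)$.

In the term $b=k$, replace $\bx[j]$ by $\xi$, at a cost $O(r^k|\bt[j]|)$. Then use
\[
r^kh_k\Big(\frac{\mu u+\mu'\xi}r\Big)=\sum_{i=0}^k\binom ki^{1/2}\mu^i(\mu')^{k-i}h_i(u)h_{k-i}(\xi).
\]
The terms $i\le k-2$ vanish because $\hat s_i=0$. The term $i=k$ vanishes because $f$ is odd. What remains is $\sqrt k\,\hat s_{k-1}f^\zeta\mu^{k-1}\mu'$. All errors are $\Op(\kappa B^{k+1}/d)$.
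\end{proof}

We apply the lemma to $F_{L,\tau}$ as a function of $(y_\tau,\xi_\tau)$. Its hypothesis holds for Adam because $\zeta_b=0$ for $1\le b<k$. It holds for momentum SGD because $F_{L,\tau}$ is linear in $y_\tau$. The coefficients $f^0_\tau(\xi)$ and $f^\zeta_\tau(\xi)$ are tame functions of the remaining variables, and they are even in each of them. Put $\lambda_\tau=\E_\xi f^\zeta_\tau$, which is a function of the labels other than $y_\tau$.

\begin{lemma}\label{lem:sign}
There is $\beta^\star<1$, depending only on the law of $(z,y)$, such that the following holds under Assumption~\ref{as:k} for large $d$. The numbers $\lambda_\tau$ have the same sign for all $\tau>L/2$ and all values of the labels, and $|\lambda_L|\ge c$.
\end{lemma}
\begin{proof}
For momentum SGD, $\lambda_\tau$ is a positive multiple of $\E[y\zeta_k(y)]\ne0$, and the multiple is $\eta(1-\beta_1)$ when $\tau=L$.

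For Adam, $\lambda_\tau$ is a nontrivial nonnegative combination, over $r\ge\tau$, of the numbers
\[
J=\E\big[\zeta_k(y)\,y\xi^2(Q+\alpha y^2\xi^2)^{-1/2}\big],\qquad\alpha=(1-\beta_2)\beta_2^{r-\tau}.
\]
Here $Q$ is $\eps+V_r$ with the $\tau$-th summand removed, and $y,\xi,Q$ are independent. Polynomials in $y^2$ are dense in $C[1,2]$, and $y\zeta_k(y)\ne0$ in $L^2$. So there is a least $p\ge0$ with $\E[\zeta_k(y)y^{2p+1}]\ne0$. Taylor's theorem in $\alpha$ gives
\[
\frac J{\alpha^p}=\binom{-1/2}p\E[\zeta_k(y)y^{2p+1}]\;\E\xi^{2p+2}\;\E Q^{-p-1/2}+O\big(\alpha\,\E Q^{-p-3/2}\big),
\]
where the implied constant depends only on $p$. Since $\E Q\le5$, Jensen's inequality gives $\E Q^{-p-1/2}\ge5^{-p-1/2}$.

Let $N=\lfloor1/(1-\beta_2)\rfloor$. For large $d$ we have $r>L/2\ge N$. The last $N$ summands of $V_r$ have coefficients at least $1/(6N)$, so $Q$ dominates $\chi^2_{N-1}/(6N)$. Hence $\E Q^{-p-3/2}$ is bounded by a constant depending only on $p$, for all sufficiently large $N$. When $1-\beta_2$ is small enough, the error is therefore at most half of the main term. This proves both claims.
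\end{proof}

\subsection{A Gaussian coupling}

Consider the short run on i.i.d.\ samples. Let $\bt^\circ_{\tau-1}$ be the unit vector along $\bt_{\tau-1}-\mu_{\tau-1}\ts$, and decompose
\[
\bx_\tau=z_\tau\ts+u_\tau\bt^\circ_{\tau-1}+\bx^\perp_\tau
\]
orthogonally. With new independent standard Gaussians $z'_\tau,u'_\tau$, define
\[
\bxi_\tau=z'_\tau\ts+u'_\tau\bt^\circ_{\tau-1}+s_\tau\bx^\perp_\tau,\qquad s^\circ_\tau=s(u_\tau).
\]
Given the past, $s_\tau$ is a function of $(z_\tau,u_\tau)$. It follows that $(\bxi_\tau)$, $(s^\circ_\tau)$ and $(z_\tau,y_\tau)$ are three independent i.i.d.\ sequences. We have $\bxi_\tau\sim N(0,I_d)$, and $s^\circ_\tau$ is a fair sign because $\hat s_0=0$. Moreover,
\begin{equation}\label{eq:couple}
\tx_\tau=\bxi_\tau+q_\tau\ts+p_\tau\bt^\circ_{\tau-1},\qquad q_\tau=s_\tau z_\tau-\inp{\ts}{\bxi_\tau},\qquad p_\tau,q_\tau\prec1.
\end{equation}
By \eqref{eq:basic}, and since $s$ has finitely many jumps,
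\begin{equation}\label{eq:close}
\norm{\tx_\tau-\bxi_\tau}_\infty\prec d^{-1/2},\qquad\P(s_\tau\ne s^\circ_\tau)\prec B/\sqrt d.
\end{equation}

\begin{lemma}\label{lem:lin}
Let $G$ be tame. Suppose that either $\bb=\Pi\ts$, or $\bb=\ts$ and $G$ is odd. Then
\[
\sum_j\bb[j]G(\tx[j])=\sum_j\bb[j]G(\bxi[j])+\inp{\bb}{\ts}\sum_\tau q_\tau\,\E_\xi\partial_\tau G+\Op(B/\sqrt d).
\]
\end{lemma}
\begin{proof}
Expand $G$ at $\bxi[j]$ using \eqref{eq:couple}. The second-order remainders sum to $\Op(d^{-1/2})$. By Lemma~\ref{lem:conc}, the coefficient of $q_\tau$ is $\inp{\bb}{\ts}\E_\xi\partial_\tau G+\Op(d^{-1/2})$. The coefficient of $p_1$ is $\Op(d^{-1/2})$, because $\bt_0\perp\bb$.

For $\tau\ge2$, \eqref{eq:basic} and \eqref{eq:close} give
\[
\bt^\circ_{\tau-1}[j]=\frac{a_0+F_{\tau-1}(\bxi[j])}{\sqrt d\,R_{\tau-1}}+\Op(B/d).
\]
By Lemma~\ref{lem:conc}, the coefficient of $p_\tau$ is therefore
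\[
\frac{\inp{\bb}{\one}\,\E_\xi[(a_0+F_{\tau-1})\partial_\tau G]}{\sqrt d\,R_{\tau-1}}+\Op(B/\sqrt d).
\]
In the first case the numerator is zero. In the second case $F_{\tau-1}\partial_\tau G$ is odd, so the numerator equals $A\,\E_\xi\partial_\tau G\prec B$.
\end{proof}

\subsection{Combining the estimates}

In $\bM[j]=\sum_\tau\E[s_\tau F_{L,\tau}(\bx[j])]$, the terms $\tau\le L/2$ are negligible. Apply Lemma~\ref{lem:one} to each remaining term, conditionally on all samples except $Z_\tau$. Up to $\Op(\kappa B^{k+1}/d)$, the coordinate $\bM[j]$ equals
\begin{equation}\label{eq:split}
\underbrace{\sqrt k\,\hat s_{k-1}\ts[j]\sum_{\tau>L/2}\E\big[f^\zeta_\tau(\tx[j])\mu_{\tau-1}^{k-1}\big]}_{\text{signal}}
+\underbrace{\hat s_{k_o}\sum_{\tau>L/2}\E\big[f^0_\tau(\tx[j])\bt_{\tau-1}[j]^{k_o}\big]}_{=:\,\kappa\bN[j]}.
\end{equation}

\paragraph{Analysis of the signal.}
Put $c_{t,r}=\E_\xi\partial_rF_t=\E_\xi[\xi_rF_t]$, and define
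\[
X_t=\sum_j\ts[j]\Big(F_t(\bxi[j])-\sum_rc_{t,r}\bxi_r[j]\Big)+\sum_rc_{t,r}s^\circ_rz_r .
\]
Then $X_t\prec1$. Lemma~\ref{lem:lin} and \eqref{eq:close} give $\E|\inp{\ts}{\bw_t}-X_t|\prec B/\sqrt d$. Given the labels, $X_t$ is symmetric, as one sees by negating all $\bxi_r$ and $s^\circ_r$. Also $c_{t,t}\ge c$, and $s_t^\circ$ is an independent fair sign, so $\E X_t^2\ge\E[c_{t,t}^2z_t^2]\ge c$.

In the signal, replace $\mu_{\tau-1}$ by $(A+X_{\tau-1})/(\sqrt dR_{\tau-1})$, and replace $\tx[j]$ by $\bxi[j]$. The $j$-th summand of $X_{\tau-1}$ is $\Op(d^{-1/2})$, and the rest of $X_{\tau-1}$ is independent of $\bxi[j]$ given the labels. We may therefore also replace $f^\zeta_\tau(\bxi[j])$ by $\lambda_\tau$. Each replacement changes an expectation by $\Op(\kappa B^{k-1}/\sqrt d)$. So the signal is $\kappa S\ts[j]+\Op(\kappa B^{k-1}/d)$, where
\[
S=\sqrt k\,\hat s_{k-1}\sum_{\tau>L/2}\E\Big[\lambda_\tau R_{\tau-1}^{1-k}(A+X_{\tau-1})^{k-1}\Big].
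\]
Collecting all errors in $\kappa\bE$ gives $\norm{\bE}\prec B^{k+1}/\sqrt d$.

Expand the power in $S$. By symmetry, only even powers of $X_{\tau-1}$ survive. By Lemma~\ref{lem:sign}, all surviving terms have the same sign. Keeping only $\tau=L$ and using Jensen's inequality, we obtain
\[
|S|\ge c\sum_{i\le k-1,\ i\text{ even}}|A|^{k-1-i}.
\]
This is at least $c|A|B^{k-2}$ for every $k$, and at least $c$ for odd $k$.

\paragraph{Analysis of $\bN$.}
Define the tame function $G_\tau=\hat s_{k_o}f^0_\tau\cdot\big((a_0+F_{\tau-1})/R_{\tau-1}\big)^{k_o}$. By \eqref{eq:basic}, up to a negligible error,
\[
\bN[j]=\frac{d^{-k_o/2}}\kappa\sum_{\tau>L/2}\E\big[G_\tau(\tx[j])(1+\Delta_\tau)\big],
\]
where $\Delta_\tau\prec d^{-1/2}$ is bounded and does not depend on $j$. The prefactor is $1$ for even $k$ and $d^{-1/2}$ for odd $k$.

By \eqref{eq:close}, each expectation equals $\E G_\tau(\bxi[j])+\Op(d^{-1/2})$. The number $\E G_\tau(\bxi[j])$ does not depend on $j$. It is $\Op(a_0)$, because $G_\tau$ is odd when $a_0=0$. This proves the three claims about the norms of $\bN$ and $\Pi\bN$.

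Finally, let $\bb=\Pi\ts$. Lemma~\ref{lem:conc} gives $\sum_j\bb[j]G_\tau(\tx[j])\prec1$, so dropping $\Delta_\tau$ changes $\inp{\bb}{\bN}$ by $\Op(d^{-1/2})$. Take expectations in Lemma~\ref{lem:lin}. The first sum has mean zero because $\inp{\bb}{\one}=0$. The second has mean zero once each $s_r$ is replaced by $s_r^\circ$, and by \eqref{eq:close} this costs $\Op(B/\sqrt d)$. Hence $|\inp{\bb}{\bN}|\prec B/\sqrt d$. \qed

\section{Proof of main theorems}

Lemmas~\ref{lem:bag} and~\ref{lem:var} give
\begin{equation}\label{eq:noise}
\frac{\E\norm{\barw-\bM}}\kappa\prec\sqrt{\frac{dB^{k-1}}{\kappa n}}+\frac1{\sqrt d}.
\end{equation}
Below, we use Markov's inequality to turn bounds in expectation into bounds with probability $1-o(1)$, losing an arbitrarily small power of $d$.

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}

Here $B=1$ and $\kappa n\ge d^{1+\delta}$. By \eqref{eq:noise} and Lemma~\ref{lem:mean}, we have $\E\norm{\barw/\kappa-S\ts}\prec d^{-\delta/2}$ with $|S|\ge c$. This proves the first claim.

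By \eqref{eq:uniform}, $\max_t|\inp{\ts}{\bw_t}|\prec1$. It remains to show that $\norm{\bw_t}\ge c\sqrt d$ for all $t\le T$. The first $L$ indices are distinct with probability $1-o(1)$, and then Lemma~\ref{lem:conc} covers $t\le L$.

For $t>L$, consider the last $L$ indices. If none of the last ten is unique in this list, then at least five entries repeat an earlier entry. This has probability at most $(L^2/n)^5=o(1/T)$. So with probability $1-o(1)$, every such list has a unique index in some position $\tau>L-10$. Even after the repeated variables are identified, $F_{L,\tau}$ is odd in $\xi_\tau$ and all other $F_{L,r}$ are even in $\xi_\tau$. Hence $\E_\xi F_L(\omega\circ\xi)^2\ge\E_\xi F_{L,\tau}^2\ge c$. Apply Lemma~\ref{lem:conc} with $H=F_L^2$ and $\bb=\one$, take a union bound over the lists, and use \eqref{eq:explicit}. \qed

\subsection{Proof of Proposition~\ref{prop:sgd}}\label{app:sgd}

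For every unit vector $\bt$ we have $\E[y\,s(\inp{\bt}{\bx})\bx]=\E[y]\,\hat s_1\bt=0$, so $\bM=0$. The $\tau$-th term of $\inp{\ts}{\bW}$ is a bounded constant times $s_\tau y_\tau z_\tau$. The argument of Appendix~\ref{app:var}, with $\be_j$ omitted, gives $\E\inp{\ts}{\bU}^2\prec\kappa/n$. By Lemma~\ref{lem:bag},
\[
\E|\inp{\ts}{\barw}|\prec d^{-k/2-\delta/2}.
\]
It suffices to show that $\norm{\barw}\ge d^{-k/2}/\log^2d$ with probability $1-o(1)$.

Fix a unit vector $\be\perp\ts$. The law of $\barw$ is invariant under rotations that fix $\ts$. Thus $|\inp{\be}{\barw}|\le\norm{\barw}d^{-1/2}\log d$ with probability $1-o(1)$, and it is enough to prove $|\inp{\be}{\barw}|\ge T^{-1/2}/\log d$.

Write $\inp{\be}{\barw}=\sum_tc_tY_t$ with $Y_t=-\inp{\be}{\bg_t}$. The weights are deterministic, with $0\le c_t\le C/T$ and $\sum_tc_t\ge c$. Let $\phi_t$ be the mean of $Y_t$ given the data and the earlier indices. For $t\ge L$, define $\phi'_t$ in the same way, using the last sign of the short run $\bW_t$. Lemma~\ref{lem:sync} gives $\E|\phi_t-\phi'_t|\prec1/n$, and $1/n\le d^{-\delta}T^{-1/2}$.

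The variable $\phi'_t$ is an average over the $n$ samples. Given the previous $L-1$ indices and their samples, all but at most $L$ of its terms are independent and centered. Hence $\E(\phi'_t)^2\prec1/n$. Given the data, $\phi'_t$ and $\phi'_{t'}$ are independent for $|t-t'|\ge L$. Therefore $\sum_tc_t\phi_t$ equals a function of the data plus $o(T^{-1/2})$ in probability.

Given the data, $\sum_tc_t(Y_t-\phi_t)$ is a martingale sum with increments $\Op(1/T)$. The conditional second moment of each $Y_t$ is the sample mean of $y^2\inp{\be}{\bx}^2$, which tends to $\E y^2$. Also $\E\phi_t^2\prec1/n$ for $t\ge L$. By the martingale central limit theorem, the sum is asymptotically normal given the data, with variance of order $1/T$. It falls in a prescribed interval of length $o(T^{-1/2})$ with probability $o(1)$, which proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

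Put $D=\norm{\ba}=d^{1/4-\delta/4}$ and $\Theta=d^{1/2-3\delta/4}$. Consider one round, and let $\alpha=\inp{\bu}{\ts}$. The vector $O\ts$ is $\alpha\one/\sqrt d$ plus a uniformly oriented vector in $\one^\perp$ of norm at most one. So it satisfies \eqref{eq:standing} with probability $1-o(1)$. Condition on the earlier rounds and on such an $O$, and rename $O\ts$ as $\ts$. Then $A=D\alpha$.

Assume that $|A|\ge d^{-1/3}$. In the first round this holds with probability $1-o(1)$, since $D/\sqrt d\ge d^{-5/16}$. We claim that, with probability $1-o(1)$, the round either returns a correct answer or multiplies $|\alpha|$ by at least $d^{\delta/20}$. The claim preserves the assumption on $A$. Since $1/d\le|\alpha|\le1$, it proves the theorem.

\paragraph{The stopping rule is correct.}
Lemma~\ref{lem:mean} and $d^{-1/3}\le|A|\le D$ give
\begin{equation}\label{eq:err}
B^{k-1}\le C(1+|S|),\qquad\frac{B^{k+1}}{\sqrt d}\le\frac{C|S|B^3}{|A|\sqrt d}\le Cd^{-\delta/2}|S|.
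\end{equation}
The right side of \eqref{eq:noise} is $O(d^{1/4-\delta/2}B^{(k-1)/2})$, which is $O(d^{-\delta/8}(\Theta+|S|))$ by \eqref{eq:err}. Also $\norm{\bN}\prec D\le d^{-1/8}\Theta$. Hence, with probability $1-o(1)$,
\[
\norm{\barw/\kappa-S\ts}=o(\Theta+|S|).
\]
If the round stops, then $|S|\ge\Theta/2$, so its output has correlation $1-o(1)$ with $\pm\ts$. If $|S|>2\Theta$, the round does stop.

\paragraph{Otherwise the correlation grows.}
Suppose that $|S|\le2\Theta$. Since $|S|\ge cA^2$, we have $|\alpha|\le Cd^{-\delta/8}$. Let $\bb=\Pi\ts$ and $S_0=\kappa|S|$. Then $S_0\ge c\kappa d^{-1/3}$ and $nS_0\ge cd^{1/6}$. Since $\inp{\bb}{\ts}=1-\alpha^2$, Lemma~\ref{lem:mean} and \eqref{eq:err} give $|\inp{\bb}{\bM}|=(1+o(1))S_0$. By Lemma~\ref{lem:bag} and \eqref{eq:hoeffding},
\[
\E\big|\inp{\bb}{\barw}-\inp{\bb}{\bM}-Y\big|\prec\kappa d^{-1/2},\qquad Y=\frac1n\sum_{i=1}^n\inp{\bb}{\psi(Z_i)}.
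\]
The summands $\inp{\bb}{\psi(Z_i)}$ are i.i.d., centered, and $\Op(1)$. Let $\varsigma^2=\operatorname{Var}Y$.

If $\varsigma\le d^{-\delta/64}S_0$, then $Y=o(S_0)$ with probability $1-o(1)$. Otherwise, by the Berry--Esseen theorem, the Kolmogorov distance from $Y/\varsigma$ to $N(0,1)$ is $\Op(1/(n\varsigma))$, which tends to zero. Then $Y$ lies in any prescribed interval of length $4d^{-\delta/32}S_0$ with probability $o(1)$. In both cases, with probability $1-o(1)$,
\[
|\inp{\ts}{\Pi\barw}|=|\inp{\bb}{\barw}|\ge d^{-\delta/32}\kappa|S|.
\]
On the other hand, Lemma~\ref{lem:mean}, \eqref{eq:noise} and \eqref{eq:err} give
\[
\E\norm{\Pi\barw}\prec\kappa\big(|S|+d^{1/4-\delta/2}B^{(k-1)/2}\big).
\]
Since $k\ge3$, we have $|S|\ge cD|\alpha|B^{(k-1)/2}$. Therefore, with probability $1-o(1)$, the next correlation satisfies
\[
\frac{|\inp{\ts}{\Pi\barw}|}{\norm{\Pi\barw}}\ge d^{-\delta/16}\min\{1,\,d^{\delta/4}|\alpha|\}\ge d^{\delta/20}|\alpha|,
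\]
where the last step uses $|\alpha|\le Cd^{-\delta/8}$. This proves the claim. \qed

\end{document}
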